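Claude

*Autonomous unpublished manuscript*

LETTER

# How Much Block Sparsity N-BOMP Can Recover with Random Kronecker Dictionaries

**The N-way block orthogonal matching pursuit algorithm (N-BOMP) of Caiafa and Cichocki seeks a core tensor supported on an $S\times\cdots\times S$ block, given its product with $N$ dictionaries of size $I\times M$. For $M\ge 2I$, its coherence guarantee stops at $S$ of order $\sqrt I$. For vectors, extra iterations are known to remove this barrier. In this letter, we determine how far they remove it for $N\ge2$, assuming noiseless data and independent normalized gaussian dictionaries with $M\ge 2I$ and $I\ge C\ln^5M$. With probability at least $1-N/M$, and up to powers of $\ln M$, the largest $S$ for which every core is recovered is $I^{2/3}$ for $N=2$ and $I^{1/2}$ for $N\ge3$. Above these levels, some core is missed whatever the number of iterations. For $N=2$ and below the threshold, the worst-case number of iterations is $S+S^3/I$, again up to logarithmic factors. We also show that certain explicit dictionaries reach $S=I^{2/3-o(1)}$ for every $N$, and so outperform random ones by a power of $I$ when $N\ge3$.**

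## 1 Introduction

Multidimensional signals are often represented or sensed with one dictionary per mode. Caiafa and Cichocki (2013) proposed to model their coefficients as confined to a product of small index sets, and introduced N-BOMP to find these sets. Their guarantee states that a block of side $S$ is recovered in at most $NS$ iterations if the dictionaries have coherence at most $\mu$ and

$$(S\mu)^N<2-(1+(S-1)\mu)^N. \tag{1.1}$$

For $I\times M$ dictionaries with $M\ge2I$, the Welch bound gives $\mu\ge(2I)^{-1/2}$, so condition 1.1 forces $S<1+\sqrt{2I}/N$. The later guarantees of Lu, Wang, Gao, Chen, and Poor (2024), for related greedy tensor algorithms, are also based on coherence.

The vector case suggests that much more should be possible. With random dictionaries, orthogonal matching pursuit (OMP) recovers a fixed signal of sparsity up to order $I/\ln M$ (Tropp & Gilbert, 2007). Signals adapted to the dictionary can provoke wrong selections (see Rauhut, 2008), but further iterations repair them: under a restricted isometry condition, OMP recovers every $S$-sparse vector in $O(S)$ iterations (Zhang, 2011). Block-sparse tensors can also be recovered up to $S$ of order $I/\ln M$, by decoding one mode at a time as in Friedland, Li, and Schonfeld (2014).

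We show that Zhang's theorem does not extend to N-BOMP, and we find what replaces it. Table 1 summarizes the result. To our knowledge, neither a uniform guarantee for N-BOMP beyond order $\sqrt I$ nor a failure result allowing it unlimited iterations was previously available.

Table 1: Uniform Noiseless Recovery with Independent Random Dictionaries.

| Modes | Every Core Is Recovered If | Some Core Is Never Recovered If |
|---|---|---|
| $N=1$ (known) | $S\le cI/\ln M$ | $S>I/2$ |
| $N=2$ | $S\le c(I/\ln M)^{2/3}$ | $S\ge C(I\ln M)^{2/3}$ |
| $N\ge3$ | $S\le c(I/\ln M)^{1/2}$ | $S\ge C(I\ln M)^{1/2}$ |

Note: The last two rows hold with probability at least $1-N/M$ when $M\ge2I$ and $I\ge C\ln^5M$.

The exponents have a simple explanation. For a fixed two-way core, an iteration that finds no correct index has probability $e^{-cI/S}$. A core has $S^2$ free parameters, which can pay for about $S^3/I$ such iterations. Recovery fails when this number reaches $I$. With three modes, there are enough parameters to pay for $I$ wrong selections as soon as $S$ passes $\sqrt I$.

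Section 2 fixes the notation. Section 3 gives deterministic guarantees for any $N$. Section 4 proves recovery for $N=2$, and section 5 constructs the signals that mislead the algorithm. Section 6 combines these results, and section 7 concludes.

## 2 Notation and Preliminaries

We write $\underline{\mathbf X}$ for an $N$-way array, $\times_n$ for the mode-$n$ product, $\circ$ for the outer product, and $[k]=\{1,\dots,k\}$. Unmarked vector norms are Euclidean. The dictionaries $\mathbf D_n\in\mathbb R^{I\times M}$ have unit-norm columns (atoms) $\mathbf d_{n,j}$. Throughout, $M\ge2I\ge4$ and $\ell=\ln M$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**2.1 Block Sparsity and N-BOMP.** We use the model of Caiafa and Cichocki (2013).

**Definition 1** *(block sparsity). A core $\underline{\mathbf X}\in\mathbb R^{M\times\cdots\times M}$ is $S$-block sparse if it vanishes outside a set $\mathcal T_1\times\cdots\times\mathcal T_N$ with $|\mathcal T_n|\le S$ for all $n$.*

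Given $\underline{\mathbf Y}=\underline{\mathbf X}\times_1\mathbf D_1\cdots\times_N\mathbf D_N$, N-BOMP starts with empty sets $\mathcal I_n$ and residual $\underline{\mathbf R}=\underline{\mathbf Y}$. While $\underline{\mathbf R}\ne0$, it repeats two steps:

1. Choose $(i_1,\dots,i_N)$ maximizing $|\langle\underline{\mathbf R},\mathbf d_{1,i_1}\circ\cdots\circ\mathbf d_{N,i_N}\rangle|$, and add $i_n$ to $\mathcal I_n$ for every $n$.
2. Set $\underline{\mathbf R}=\underline{\mathbf Y}-\underline{\mathbf Y}\times_1\mathbf P_1\cdots\times_N\mathbf P_N$, where $\mathbf P_n$ is the orthogonal projector onto the span of $\mathbf D_n(:,\mathcal I_n)$.

Its estimate is a least squares core supported on $\mathcal I_1\times\cdots\times\mathcal I_N$. Ties are broken arbitrarily, and the number of iterations is not capped. The residual lies in the span of all product atoms and is orthogonal to those of the selected block. Hence the maximum in step 1 is positive, and each iteration adds a new index in at least one mode.

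**2.2 Random Dictionaries.** A dictionary is called *random* if it is obtained by normalizing the columns of a matrix with independent standard gaussian entries. Dictionaries of different modes are independent.

The restricted isometry constant $\delta_k(\mathbf D)$ is the largest spectral norm of a principal submatrix of $\mathbf D^T\mathbf D-\mathbf I$ of order at most $k$. We use the following standard facts (see Foucart & Rauhut, 2013, chaps. 8 and 9).

- **F1.** There is $c_0>0$ such that, for $1\le k\le c_0I/\ell$, a random dictionary has $\delta_k\le1/20$ with probability at least $1-M^{-3}$.
- **F2.** A standard gaussian vector in $\mathbb R^k$ has norm in $[\frac34\sqrt k,2\sqrt k]$ with probability at least $1-2e^{-ck}$.
- **F3.** A standard gaussian $k\times s$ matrix with $k\le s/16$ has all $k$ singular values at least $\sqrt s/2$ with probability at least $1-e^{-s/32}$.

In addition, if $\mathbf u$ is uniform on the unit sphere of $\mathbb R^k$ and $\mathbf V$ is a fixed matrix or row vector, then

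$$\mathbb P\big(\|\mathbf V\mathbf u\|>\theta\|\mathbf V\|_F\big)\le2e^{-k\theta^2/4}. \tag{2.1}$$

Indeed, the even moments of $\sqrt k\,u_1$ are at most the gaussian ones, so $\mathbb Ee^{ku_1^2/4}\le\sqrt2$. For $\mathbf V\neq0$, the singular value decomposition and convexity give $\mathbb E\exp(k\|\mathbf V\mathbf u\|^2/(4\|\mathbf V\|_F^2))\le\sqrt2$, and Markov's inequality applies.

## 3 Guarantees for Any Number of Modes

The exact recovery condition of Tropp (2004) need only be checked in each mode separately. We apply it to a superset of the support, an idea also found in the delayed recovery results of Elvira, Gribonval, Soussen, and Herzet (2021).

**Proposition 1** *(mode-wise recovery condition). Suppose that for every $n$ there is a set $\mathcal U_n\supseteq\mathcal T_n$ such that $\mathbf B_n=\mathbf D_n(:,\mathcal U_n)$ has full column rank and $\|\mathbf B_n^\dagger\mathbf d_{n,j}\|_1<1$ for all $j\notin\mathcal U_n$. Then N-BOMP recovers $\underline{\mathbf X}$ in at most $\sum_n|\mathcal U_n|$ iterations.*

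**Proof.** While $\mathcal I_n\subseteq\mathcal U_n$ for all $n$, the mode-$n$ vectors of the residual lie in the span of $\mathbf B_n$. Let $\gamma>0$ be the largest absolute correlation, and suppose that a maximizer has $i_n=j\notin\mathcal U_n$. Replacing $\mathbf d_{n,j}$ by its projection $\mathbf B_n\mathbf B_n^\dagger\mathbf d_{n,j}$ leaves the correlation unchanged. This gives $\gamma\le\|\mathbf B_n^\dagger\mathbf d_{n,j}\|_1\gamma<\gamma$, a contradiction. The algorithm therefore stays in the sets $\mathcal U_n$ and stops within the stated time. Its estimate is exact because the $\mathbf B_n$ are injective. ∎

Tropp (2004) showed that these two properties hold for every set of at most $S$ atoms if the coherence, that is, the largest absolute inner product of distinct atoms, is at most $\mu$ with

$$(2S-1)\mu<1. \tag{3.1}$$

Thus condition 3.1 suffices for every $N$. By convexity of $x^N$, it is implied by condition 1.1. (Estimate 6.9 of Caiafa and Cichocki, 2013, applies to competitors whose indices are all wrong. Proposition 1 also covers the others.)

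To go beyond coherence, let $\mathbf H=|\mathbf D^T\mathbf D-\mathbf I|$, with absolute values taken entrywise. Following Kümmerle and Mixon (2026), let $\Delta_k(\mathbf D)$ be the largest spectral norm of a principal submatrix of $\mathbf H$ of order at most $k$.

**Theorem 1** *(a guarantee from the absolute Gram matrix). If $\Delta_{2S}(\mathbf D_n)<\sqrt2-1$ for all $n$, then N-BOMP recovers every $S$-block sparse core in at most $2NS$ iterations.*

**Proof.** Fix a mode, drop its subscript, and let $\Delta=\Delta_{2S}(\mathbf D)$. For $|\mathcal U|\le2S$, define $\mathbf h^{\mathcal U}=\sum_{k\ge0}\mathbf H(\mathcal U,\mathcal U)^k\mathbf 1$, extended by zero outside $\mathcal U$. This vector increases entrywise with $\mathcal U$, and its norm is at most $\sqrt{|\mathcal U|}/(1-\Delta)$. The Neumann series for the inverse Gram matrix shows that $\mathbf D(:,\mathcal U)$ is injective and that

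$$\|\mathbf D(:,\mathcal U)^\dagger\mathbf d_j\|_1\le(\mathbf H\mathbf h^{\mathcal U})_j\qquad(j\notin\mathcal U).$$

Start from $\mathcal U=\mathcal T$ and add, one at a time, indices $j\notin\mathcal U$ with $(\mathbf H\mathbf h^{\mathcal U})_j\ge1$. By monotonicity, every added index continues to satisfy this inequality. If $|\mathcal U|$ reached $2S$, we would have

$$\sqrt S\le\|(\mathbf H\mathbf h^{\mathcal U})(\mathcal U)\|\le\frac{\Delta}{1-\Delta}\sqrt{2S}<\sqrt S.$$

The process therefore stops earlier, at a set satisfying proposition 1. ∎

Kümmerle and Mixon (2026, theorem 1 and equation 16) construct explicit real matrices with unit-norm columns for which $I\to\infty$, $M$ is of order $I\ln I$, and $\Delta_k\to0$ with $k=I^{2/3-o(1)}$. With these dictionaries, theorem 1 gives recovery up to $S=I^{2/3-o(1)}$ for every $N$.

## 4 Recovery of Two-Way Arrays with Random Dictionaries

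We combine the independence argument of Tropp and Gilbert (2007) with a union bound over cores and over sequences of selections. The part of the core not yet covered can be arbitrarily small, so we need a net that approximates every part of a vector at its own scale. Below, $\mathbf x_\Omega$ is $\mathbf x$ with the entries outside $\Omega$ set to zero.

**Lemma 1** *(a net for all scales). For $0<\varepsilon<1$ there is a set $\mathcal N\subset\mathbb R^k$ of at most $(6k^2/\varepsilon)^k$ points with the following property. For every $\mathbf x\ne0$, some $\mathbf x'\in\mathcal N$ has the same support and satisfies*

$$\left\|\frac{\mathbf x_\Omega}{\|\mathbf x_\Omega\|_\infty}-\frac{\mathbf x'_\Omega}{\|\mathbf x'_\Omega\|_\infty}\right\|_\infty\le\varepsilon\quad\text{whenever }\mathbf x_\Omega\ne0.$$

**Proof.** Order the entries by decreasing magnitude. Round each ratio of a magnitude to its predecessor up to a multiple of $1/q$, where $q=\lceil k/\varepsilon\rceil$ and $0/0=0$. Let $\mathbf x'$ have the same signs and order as $\mathbf x$, the rounded ratios, and largest magnitude 1. There are at most $2^kk!(q+1)^k\le(6k^2/\varepsilon)^k$ outcomes.

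Up to sign, each nonzero entry of a normalized restriction is a product of at most $k$ consecutive ratios, starting at the first element of $\Omega$ in the order. All ratios lie in $[0,1]$, so rounding changes the product by at most $k/q\le\varepsilon$. ∎

**Theorem 2** *(recovery for $N=2$). Let $N=2$ and $1\le S\le c(I/\ell)^{2/3}$. With probability at least $1-2M^{-2}$ over random dictionaries, N-BOMP recovers every $S$-block sparse core in at most $2S+10^4S^3\ell/I$ iterations.*

**Proof.** Write $\mathbf A=\mathbf D_1$, $\mathbf B=\mathbf D_2$, and $L=\lceil10^4S^3\ell/I\rceil$. For small $c$, we have $I\ge800S\ell$ and $3S+L\le c_0I/\ell$. Let $\mathcal E$ be the event that any $3S+L$ columns of either dictionary have singular values in $[1/2,2]$. By F1, it has probability at least $1-2M^{-3}$.

Suppose that $\mathcal E$ holds and that the algorithm performs $2S+L$ iterations on a core $\mathbf X$ supported on $\mathcal T_1\times\mathcal T_2$, where we may take $|\mathcal T_n|=S$. Let $(i_t,j_t)$ be its selections. Call an iteration *wasted* if it adds no new element of $\mathcal T_1$ to $\mathcal I_1$ and no new element of $\mathcal T_2$ to $\mathcal I_2$. At least $L$ iterations are wasted.

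*Step 1: The selected correlation is large.* Consider the sets $\mathcal I_n$ and projectors $\mathbf P_n$ just before iteration $t$. Put $\Omega=(\mathcal T_1\times\mathcal T_2)\setminus(\mathcal I_1\times\mathcal I_2)$ and

$$\mathcal R_t(\mathbf Z)=\mathbf A\mathbf Z\mathbf B^T-\mathbf P_1\mathbf A\mathbf Z\mathbf B^T\mathbf P_2.$$

The residual is $\mathcal R_t(\mathbf X)=\mathcal R_t(\mathbf X_\Omega)\neq0$. The subtracted term is an orthogonal projection, and its core lies in the selected block, which is disjoint from $\Omega$. Hence, for $\mathbf Z$ supported on $\Omega$,

$$\tfrac14\|\mathbf Z\|_F\le\|\mathcal R_t(\mathbf Z)\|_F\le4\|\mathbf Z\|_F. \tag{4.1}$$

Let $\mathbf Z$ be $\mathbf X_\Omega$ scaled to have largest absolute entry 1. Put $\mathbf R=\mathcal R_t(\mathbf Z)$, $\mathbf a=\mathbf A(:,i_t)$, and $\mathbf b=\mathbf B(:,j_t)$. The largest absolute correlation of $\mathbf R$ is $\gamma=|\mathbf a^T\mathbf R\mathbf b|$. Since $\|\mathbf R\|_F^2=\langle\mathbf R,\mathbf A\mathbf Z\mathbf B^T\rangle\le\gamma S\|\mathbf Z\|_F$, equation 4.1 gives

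$$\gamma\ge\frac{\|\mathbf R\|_F}{4S}\ge\frac1{16S}. \tag{4.2}$$

If $j_t\in\mathcal I_2$, then $\mathbf R\mathbf b=(\mathbf I-\mathbf P_1)\mathbf A\mathbf x$ for some $\mathbf x$ supported on $\mathcal T_1\setminus\mathcal I_1$. As before, $\|\mathbf R\mathbf b\|\ge\|\mathbf x\|/2$ and $\|\mathbf R\mathbf b\|^2=\langle\mathbf R\mathbf b,\mathbf A\mathbf x\rangle\le\gamma\sqrt S\|\mathbf x\|$. Therefore

$$\gamma\ge\frac{\|\mathbf R\mathbf b\|}{2\sqrt S}. \tag{4.3}$$

The symmetric bound holds if $i_t\in\mathcal I_1$.

*Step 2: Passing to the net.* Apply lemma 1 on $\mathcal T_1\times\mathcal T_2$ with $\varepsilon=1/(128S^2)$. The net has at most $(768S^6)^{S^2}\le M^{16S^2}$ points, and it supplies one point $\mathbf X'$ that serves for all $t$.

Define $\mathbf Z'$ and $\mathbf R'$ from $\mathbf X'$ as above. By equations 4.1 and 4.2, $\|\mathbf R-\mathbf R'\|_F\le4S\varepsilon\le\gamma/2$. Thus $|\mathbf a^T\mathbf R'\mathbf b|\ge\gamma/2$, and equations 4.2 and 4.3 imply

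$$|\mathbf a^T\mathbf R'\mathbf b|>
\begin{cases}
\|\mathbf R'\|_F/(10S)&\text{if both indices are new},\\
\|\mathbf R'\mathbf b\|/(6\sqrt S)&\text{if only }i_t\text{ is new},\\
\|\mathbf a^T\mathbf R'\|/(6\sqrt S)&\text{if only }j_t\text{ is new}.
\end{cases} \tag{4.4}$$

By homogeneity, we may take $\mathbf R'=\mathcal R_t(\mathbf X')$ in this inequality.

*Step 3: The union bound.* Now fix $\mathcal T_1$, $\mathcal T_2$, a net point $\mathbf X'$, and a sequence of $2S+L$ index pairs, each adding a new index. Define $\mathcal R_t$ and the wasted iterations from this sequence, whether or not the algorithm follows it. We do not condition on $\mathcal E$.

Reveal the atoms indexed by $\mathcal T_1$ and $\mathcal T_2$, and then the others in the order of the sequence. At a wasted iteration, $\mathcal R_t(\mathbf X')$ is determined by the revealed atoms, and every new atom is independent of them.

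If one atom is new, equation 2.1 bounds the conditional probability of inequality 4.4 by $2e^{-I/(144S)}$. If both are new, that inequality requires

$$\|\mathbf R'\mathbf b\|>\|\mathbf R'\|_F/\sqrt{10S}\quad\text{or}\quad|\mathbf a^T\mathbf R'\mathbf b|>\|\mathbf R'\mathbf b\|/\sqrt{10S},$$

which has probability at most $4e^{-I/(40S)}$. Both bounds are at most $e^{-I/(200S)}$. So inequality 4.4 holds at all wasted iterations with probability at most $e^{-LI/(200S)}$.

There are at most $M^{2S}M^{16S^2}M^{4S+2L}\le M^{22S^2+2L}$ choices of the fixed data. The quantity $LI/(400S)$ is at least $2L\ell$ and at least $24S^2\ell$, so the union has probability at most $M^{-2}$.

On $\mathcal E$ and outside this union, every run reaches zero residual in fewer than $2S+L$ iterations. The true and estimated cores together involve at most $3S+L$ atoms per mode. These atoms are linearly independent, so the cores coincide. ∎

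## 5 Signals That Mislead N-BOMP

We now make the algorithm select a prescribed list of wrong atoms in mode 1. The list is shared among $r$ mode-1 vectors of the signal, all built from the same $s$ atoms. The difficulty is that each selection perturbs the correlations of the later atoms on the list. We add a small correction that keeps each of them below the winner until its turn.

**5.1 The Construction in One Mode.** Let $C_0$ be a sufficiently large absolute constant. Let $s,r,L$ be positive integers, put $m=\lceil L/r\rceil$, and assume

$$\max\{r,s\}\le L\le I-\frac s2,\qquad I\ge C_0s\ell,\qquad s^2\ge C_0mI\ell,\qquad rs\ge C_0mL\ell^2. \tag{5.1}$$

Put $\mathcal T=\{I+1,\dots,I+s\}$.

**Lemma 2** *(a prescribed sequence of selections). Assume equation 5.1. Let $\mathbf D$ be a random dictionary, and let $\mathbf Q_t$ project onto the orthogonal complement of $\mathbf d_1,\dots,\mathbf d_{t-1}$. With probability at least $1-M^{-2}$, there are vectors $\mathbf y_1,\dots,\mathbf y_r$ with two properties:*

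1. *Each is a combination of the atoms indexed by $\mathcal T$, with all $s$ coefficients nonzero.*
2. *For every $t\le L$, the index $j=t$ is the unique maximizer of $\max_{p\le r}|\langle\mathbf d_j,\mathbf Q_t\mathbf y_p\rangle|$ over $j\in[M]$.*

**Proof.** In this proof, the constants $C$ do not depend on $C_0$. Put

$$\lambda_t=\sqrt{I-t+1},\qquad\rho=\sqrt{m\ell/s},\qquad\tau=\frac1{100\sqrt\ell}.$$

Equation 5.1 implies $\min\{r,s\}\ge C_0m\ell^2$ and, for $t\le L$,

$$\sqrt s\le2\lambda_t,\qquad\rho\le\frac1{\sqrt{C_0\ell}},\qquad\rho\sqrt{I/s}\le\frac1{\sqrt{C_0}},\qquad\rho\sqrt L\le\sqrt{\frac r{C_0\ell}}. \tag{5.2}$$

We repeatedly bound a conditionally gaussian centered variable by $C\sqrt\ell$ times its standard deviation. Counting also the uses of F2, F3, and equation 2.1, we make $O(M^3)$ estimates, each failing with probability at most $M^{-7}$. We work on their intersection, together with one further event, identified below, that fails with probability at most $M^{-3}$. Since $M\ge C_0$, the total failure probability is at most $M^{-2}$.

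*Step 1: Coordinates.* Write $\mathbf d_j=\mathbf g_j/\|\mathbf g_j\|$ with $\mathbf g_j$ standard gaussian, and use the Gram-Schmidt basis $\mathbf e_1,\dots,\mathbf e_I$ of $\mathbf g_1,\dots,\mathbf g_I$. In this basis, $\mathbf Q_t$ deletes the first $t-1$ coordinates. The coordinates $g_j(k)$ are mutually independent, as in the Bartlett decomposition:

- For $j\le I$, they are standard gaussian for $k<j$ and zero for $k>j$. The entry $g_j(j)$ has the chi distribution with $I-j+1$ degrees of freedom.
- For $j>I$, they are all standard gaussian.

For $t\le j\le L$, let $\mathbf z_{t,j}$ be $\mathbf g_j$ with only the coordinates $t,\dots,j-1$ retained. By F2,

$$\lambda_t/2\le\|\mathbf Q_t\mathbf g_j\|\le2\lambda_t\qquad(t\le L,\ t\le j\le M), \tag{5.3}$$

$$\|\mathbf z_{t,j}\|\le2\sqrt L,\qquad\text{and}\qquad\|\mathbf z_{j-r+1,j}\|\ge\sqrt r/2\ \text{ if }j\ge r. \tag{5.4}$$

In particular, $\nu_j=\|\mathbf g_j\|/\sqrt I$ lies in $[1/2,2]$. The further event is that $|g_j(j-1)|\ge M^{-4}$ for $2\le j\le L$.

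*Step 2: Target vectors.* For $j\le L$, define the correction $\boldsymbol\kappa_j$ by

$$\kappa_j(k)=g_j(k)/\|\mathbf z_{k,j}\|\quad\text{for }\max\{0,j-r\}<k<j,$$

with all other entries zero. Its entries have magnitude at most 1. Since $\|\mathbf z_{k,j}\|\le\|\mathbf z_{t,j}\|$ for $k\ge t$,

$$\langle\mathbf z_{t,j},\boldsymbol\kappa_j\rangle\ge\|\mathbf z_{t,j}\|\qquad(j-r<t<j). \tag{5.5}$$

For $k\le j-2$ in the support of $\boldsymbol\kappa_j$, we have

$$\kappa_j(k)^2=1-\frac{\|\mathbf z_{k+1,j}\|^2}{\|\mathbf z_{k,j}\|^2}\le\ln\frac{\|\mathbf z_{k,j}\|^2}{\|\mathbf z_{k+1,j}\|^2}.$$

The sum telescopes, as in a familiar estimate from online learning (see Hazan, Agarwal, & Kale, 2007). It gives $\|\boldsymbol\kappa_j\|^2\le1+\ln(4IM^8)\le10\ell$, and so $\tau\|\boldsymbol\kappa_j\|\le1/30$.

For $p\in[r]$, let $\mathcal J_p=\{j\in[L]:j\equiv p\pmod r\}$, and define

$$\mathbf w_j=\frac{\nu_j\lambda_j}{g_j(j)}\mathbf e_j-\tau\boldsymbol\kappa_j,\qquad\mathbf v_p=\sum_{j\in\mathcal J_p}\mathbf w_j.$$

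The vector $\mathbf w_j$ depends only on the coordinates of $\mathbf g_j$, is supported in $(j-r,j]$, and has norm at most 5. The summands of $\mathbf v_p$ have disjoint supports, so $\|\mathbf v_p\|\le5\sqrt m$. Equivalently, $\sqrt\ell\,\|\mathbf v_p\|\le5\rho\sqrt s$.

*Step 3: Imitating the targets with $s$ atoms.* Let $\mathbf G$ have columns $\mathbf g_i$, $i\in\mathcal T$. Let $\boldsymbol\Pi_p$ project onto the span of $\mathbf v_p$ and the vectors $\mathbf e_j$, $j\in\mathcal J_p$. Its rank is at most $m+1\le s/16$. Let $\mathbf x_p$ be the minimum-norm solution of $\boldsymbol\Pi_p\mathbf G\mathbf x=\mathbf v_p$, and put

$$\mathbf y_p=\mathbf G\mathbf x_p=\mathbf v_p+\mathbf h_p,\qquad\mathbf h_p=(\mathbf I-\boldsymbol\Pi_p)\mathbf G\mathbf x_p.$$

Condition on all columns outside $\mathcal T$. By F3, $\|\mathbf x_p\|\le10\sqrt{m/s}$. The law of $\mathbf G$ is invariant under orthogonal transformations on the right, so the direction of $\mathbf x_p$ is uniform. Its entries are therefore almost surely nonzero, and equation 2.1 gives

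$$\|\mathbf x_p\|_\infty\le C\rho/\sqrt s. \tag{5.6}$$

The matrices $\boldsymbol\Pi_p\mathbf G$ and $(\mathbf I-\boldsymbol\Pi_p)\mathbf G$ are independent. Given the first, $\mathbf h_p$ is centered gaussian with covariance $\|\mathbf x_p\|^2(\mathbf I-\boldsymbol\Pi_p)$. Hence

$$|\langle\mathbf z,\mathbf h_p\rangle|\le C\rho\|\mathbf z\| \tag{5.7}$$

for all the vectors $\mathbf z=\mathbf z_{t,j}$ and for all $\mathbf z=\mathbf Q_t\mathbf g_j$ with $j\notin\mathcal T$. Moreover, $h_p(j)=0$ for $j\in\mathcal J_p$.

*Step 4: Comparing the correlations.* Fix $t\le L$, and write

$$f_{j,p}=\sqrt I\,\langle\mathbf d_j,\mathbf Q_t\mathbf y_p\rangle=\langle\mathbf Q_t\mathbf g_j,\mathbf y_p\rangle/\nu_j.$$

This vanishes for $j<t$. For $j\ge t$ there are three cases.

Case 1: $j\in\mathcal T$. We expand

$$\nu_jf_{j,p}=\langle\mathbf Q_t\mathbf g_j,\mathbf v_p\rangle+x_p(j)\langle\mathbf Q_t\mathbf g_j,(\mathbf I-\boldsymbol\Pi_p)\mathbf g_j\rangle+\sum_{i\in\mathcal T\setminus\{j\}}x_p(i)\langle\mathbf Q_t\mathbf g_j,(\mathbf I-\boldsymbol\Pi_p)\mathbf g_i\rangle.$$

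The first term has magnitude at most $C\rho\sqrt s$, because $\mathbf g_j$ is independent of $\mathbf v_p$. The second is bounded by $C\lambda_t\rho\sqrt{I/s}$, by equations 5.3 and 5.6. Given the columns outside $\mathcal T$, the matrix $\boldsymbol\Pi_p\mathbf G$, and $\mathbf g_j$, the third is centered gaussian with standard deviation at most $\|\mathbf x_p\|\|\mathbf Q_t\mathbf g_j\|$. It is thus bounded by $C\rho\lambda_t$. Equation 5.2 gives $|f_{j,p}|\le\lambda_t/2$.

Case 2: $j\notin\mathcal T\cup\mathcal J_p$. Again $\mathbf g_j$ is independent of $\mathbf v_p$, so its gaussian coordinates contribute at most $C\rho\sqrt s$ to $|\langle\mathbf Q_t\mathbf g_j,\mathbf v_p\rangle|$. If $j\le I$, coordinate $j$ contributes at most $2\tau\lambda_t$, because $|v_p(j)|\le\tau$. By equation 5.7, $\mathbf h_p$ contributes at most $C\rho\lambda_t$. Hence $|f_{j,p}|\le\lambda_t/2$.

Case 3: $j\in\mathcal J_p$. Put $\mathbf z=\mathbf z_{t,j}$. Then $\mathbf Q_t\mathbf g_j=\mathbf z+g_j(j)\mathbf e_j$ and $y_p(j)=\nu_j\lambda_j/g_j(j)$, so

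$$f_{j,p}=\lambda_j+\frac\xi{\nu_j},\qquad\xi=-\tau\langle\mathbf z,\boldsymbol\kappa_j\rangle+\langle\mathbf z,\mathbf v_p-\mathbf w_j\rangle+\langle\mathbf z,\mathbf h_p\rangle. \tag{5.8}$$

For $j=t$, we have $\mathbf z=0$ and $f_{t,p}=\lambda_t$ exactly.

Let $j>t$. The vector $\mathbf v_p-\mathbf w_j$ is independent of $\mathbf g_j$, so the middle term of $\xi$ has magnitude at most $C\rho\sqrt s$. Since $\|\mathbf z\|\le2\lambda_t$, it follows that $|\xi|\le\lambda_t/15+C\rho\lambda_t\le\lambda_t/4$.

We claim that $\xi\le0$. If $j-t<r$, the middle term vanishes because the supports are disjoint, and equations 5.5 and 5.7 give

$$\xi\le(C\rho-\tau)\|\mathbf z\|.$$

If $j-t\ge r$, then $\langle\mathbf z,\boldsymbol\kappa_j\rangle=\langle\mathbf z_{j-r+1,j},\boldsymbol\kappa_j\rangle\ge\sqrt r/2$. Using $s\le L$ and equation 5.4, we get

$$\xi\le-\tau\sqrt r/2+C\rho\sqrt L.$$

Both bounds are nonpositive by equation 5.2. Therefore $-\lambda_t/2\le f_{j,p}\le\lambda_j<\lambda_t$.

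The value $\lambda_t$ is thus attained at $j=t$, and every other index gives a strictly smaller absolute value. ∎

**5.2 From One Mode to an N-Way Array.** We use the $\mathbf y_p$ as mode-1 vectors and add a diagonal term, which makes the algorithm find the correct indices of the other modes first.

**Proposition 2** *(a misleading core). Let $N\in\{2,3\}$, assume equation 5.1, and let $r\le s^{N-1}$. With probability at least $1-3M^{-2}$ over random dictionaries, there is a $2s$-block sparse core with the following properties:*

1. *Its nonzero mode-1 slices are exactly those indexed by $[s]\cup\mathcal T$.*
2. *N-BOMP performs at least $L$ iterations, and $\mathcal I_1=[L]$ after iteration $L$.*
3. *N-BOMP reaches zero residual after at most $I$ iterations.*

**Proof.** By F1, we may assume $\delta_{s+1}(\mathbf D_n)\le\delta=1/20$ for all $n$. Apply lemma 2 to $\mathbf D_1$. The resulting vectors are independent of the other dictionaries.

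For $n\ge2$, let $\tilde{\mathbf d}_{n,1},\dots,\tilde{\mathbf d}_{n,s}$ be the dual basis of $\mathbf d_{n,1},\dots,\mathbf d_{n,s}$ in their span. Identify each $p\in[r]$ with a different tuple $(p_2,\dots,p_N)\in[s]^{N-1}$. Define

$$\underline{\mathbf E}=\sum_{k=1}^s\mathbf d_{1,k}\circ\cdots\circ\mathbf d_{N,k},\qquad\underline{\mathbf W}=\sum_{p=1}^r\mathbf y_p\circ\tilde{\mathbf d}_{2,p_2}\circ\cdots\circ\tilde{\mathbf d}_{N,p_N},$$

and let $\underline{\mathbf Y}=\underline{\mathbf E}+\epsilon\underline{\mathbf W}$ with $\epsilon\|\underline{\mathbf W}\|_F=1/5$. This signal has a core supported on $([s]\cup\mathcal T)\times[s]^{N-1}$. Property 1 holds because the outer products of dual vectors are linearly independent and the $\mathbf y_p$ have nonzero coefficients.

*The first $s$ iterations.* Suppose that all the sets $\mathcal I_n$ equal some $\mathcal U\subsetneq[s]$. For a candidate $(i_1,\dots,i_N)$, define vectors indexed by $k\in[s]\setminus\mathcal U$:

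$$u_n(k)=\langle\mathbf d_{n,i_n},\mathbf d_{n,k}\rangle,\qquad u'_n(k)=\langle\mathbf P_n\mathbf d_{n,i_n},\mathbf d_{n,k}\rangle.$$

The restricted isometry bound places $\mathbf u_n$ within distance $\delta$ of the coordinate vector at $i_n$, or of zero if $i_n\notin[s]\setminus\mathcal U$. It also gives $\|\mathbf u'_n\|\le\delta/\sqrt{1-\delta}\le2\delta$.

The contribution of $\underline{\mathbf E}$ to the residual correlation is $\sum_k\prod_nu_n(k)-\sum_k\prod_nu'_n(k)$. By the Cauchy-Schwarz inequality, it differs by at most $(1+\delta)^3-1+4\delta^2<1/4$ from the indicator of the event $i_1=\cdots=i_N\in[s]\setminus\mathcal U$. The contribution of $\epsilon\underline{\mathbf W}$ has magnitude at most $1/5$. A new diagonal index in $[s]$ therefore wins. After $s$ iterations, $\mathcal I_n=[s]$ for all $n$.

*The later iterations.* From then on, the residual is $\epsilon\underline{\mathbf W}\times_1(\mathbf I-\mathbf P_1)$. Each iteration must therefore select a mode-1 atom outside the span of its predecessors, which proves property 3.

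For $s<t\le L$ and $n\ge2$, contract $\underline{\mathbf W}\times_1\mathbf Q_t$ with one atom in each mode other than $n$. The resulting vector $\mathbf u$ lies in the span of $\mathbf d_{n,1},\dots,\mathbf d_{n,s}$, so

$$\max_{k\le s}|\langle\mathbf u,\mathbf d_{n,k}\rangle|\ge\|\mathbf u\|/(2\sqrt s).$$

It is also independent of $\mathbf d_{n,k}$ for $k>s$. By equation 2.1, the bound $|\langle\mathbf u,\mathbf d_{n,k}\rangle|\le\|\mathbf u\|/(4\sqrt s)$ holds for all such $\mathbf u$ and $k$, except with probability $4M^4e^{-I/(64s)}\le M^{-2}$.

Thus every maximizer for $\underline{\mathbf W}\times_1\mathbf Q_t$ has $i_n\le s$ for $n\ge2$. The correlations at such indices are zero or of the form $\langle\mathbf d_{1,i_1},\mathbf Q_t\mathbf y_p\rangle$, and all values of this form occur. Lemma 2 and induction show that iteration $t$ selects $i_1=t$, which proves property 2. ∎

## 6 Performance Limits of N-BOMP

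**Theorem 3** *(uniform recovery threshold). Let $N\ge2$, $M\ge2I$, and $I\ge C\ell^5$. Put $\alpha=2/3$ if $N=2$ and $\alpha=1/2$ if $N\ge3$. With probability at least $1-N/M$ over independent random dictionaries, both of the following hold:*

*(a) If $S\le c(I/\ell)^\alpha$, N-BOMP recovers every $S$-block sparse core.*

*(b) If $S\ge C(I\ell)^\alpha$, there is an $S$-block sparse core such that the estimate at every iteration vanishes on at least a quarter of the core's nonzero mode-1 slices.*

**Proof.** For $N=2$, part a is theorem 2. For $N\ge3$, equation 2.1 shows that all the dictionaries have coherence at most $4\sqrt{\ell/I}$, except with probability $NM^{-2}$. Condition 3.1 then gives part a.

For part b, let $s$ be the smallest even integer with $s\ge2C_0(I\ell)^\alpha$, and let $L=I-s/2$. For large $C$, the hypotheses give $2s\le S$, $I\ge C_0s\ell$, and $s\le L$. It remains to choose $r$.

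- If $N=2$, take $r=s$. Then $m\le2I/s$, and the last two conditions in equation 5.1 follow from $s^3\ge2C_0I^2\ell^2$.
- If $N=3$, take $r=L\le s^2$. Then $m=1$, and these conditions read $s^2\ge C_0I\ell$ and $s\ge C_0\ell^2$. Both hold.

On the core of proposition 2, the first $L$ iterations select no index of $\mathcal T$, and at most $s/2$ iterations follow. At least $s/2$ of the $2s$ nonzero slices are therefore never selected.

If $N>3$, take the outer product of the three-way signal with $\mathbf d_{4,1}\circ\cdots\circ\mathbf d_{N,1}$. Almost surely no two atoms of a dictionary are parallel. The algorithm then selects index 1 in every added mode and follows the three-way run in the others.

In all cases, the total failure probability is at most $(N+3)M^{-2}\le N/M$. ∎

Since part b concerns every iterate, no choice of tolerance or iteration limit avoids the failure. The same construction shows that the iteration count of theorem 2 has the right order, up to logarithms.

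**Theorem 4** *(worst-case number of iterations). Let $N=2$, $M\ge2I$, and $1\le S\le c(I/\ell)^{2/3}$. With probability at least $1-5M^{-2}$ over independent random dictionaries, the largest number $K$ of iterations that N-BOMP takes on an $S$-block sparse core satisfies*

$$c\left(S+\frac{S^3}{I\ell}\right)\le K\le C\left(S+\frac{S^3\ell}I\right).$$

**Proof.** The upper bound is theorem 2. Recovering a core that fills its block takes at least $S$ iterations. For the lower bound, we may therefore assume that $S^2/(I\ell)$ exceeds a large constant. Take

$$r=s=\lfloor S/2\rfloor,\qquad m=\lfloor s^2/(C_0I\ell)\rfloor\ge1,\qquad L=ms.$$

The hypothesis on $S$ gives $I\ge C_0s\ell$ and $s^3\le I^2$. Hence $L\le I/2$ and $C_0m^2\ell^2\le s^4/(C_0I^2)\le s$. All the conditions in equation 5.1 hold, and proposition 2 gives $K\ge L\ge cS^3/(I\ell)$. ∎

For example, take $M=2I$ and $S=\lfloor I^{3/5}\rfloor$ with $I$ large. With high probability every two-way core is recovered, but some require $S^{4/3-o(1)}$ iterations, compared with $2S$ in the coherence regime.

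## 7 Conclusion

With independent random dictionaries, and up to logarithmic factors, extra iterations raise the uniformly recoverable block side from $I^{1/2}$ to $I^{2/3}$ for two modes and no further. For three or more modes, the exponent $1/2$ of the coherence guarantee cannot be improved. This last limit belongs to the random model, since theorem 1 takes explicit dictionaries to $I^{2/3-o(1)}$ for every $N$.

The misleading cores depend on the dictionaries, so our results do not conflict with the good performance reported for randomly drawn cores. We have not determined the exact logarithmic factors. Noisy data, and the use of one random dictionary in several modes, are also not treated here.
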